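\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\PU}{\mathcal{P}_{\mathcal{U}}}
\newcommand{\fA}{\mathfrak{A}}
\newcommand{\fg}{\mathfrak{g}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\begin{document}
\title{Matrix-weighted learning over networks under subspace constraints: Feasibility Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
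Distributed learning under a subspace constraint attains centralized performance provided that the network admits a sparse combination matrix whose powers tend to the projector onto the subspace. The existence of this matrix is a nonconvex question, which is usually settled by assumption or restricted to symmetric matrices. This work answers it for constraints of the form $U\otimes I_L$, where $U$ is $N\times P$ and the length $L$ of the local parameter vectors is large. For every undirected graph and every $U$, one rank condition and two convex trace conditions are shown to be necessary for feasibility at any $L$, and sufficient at every even $L$ beyond a polynomial in $N$. For almost every $U$, it is enough that the graph be globally rigid in dimension $P-1$ with two independent stresses and that $L\geq10(N-P)^2$ be even. The powers of the combination matrix can then be made to reach the projector in finitely many steps. It follows that, for $P\geq3$ and large $L$, the vertex connectivity that guarantees feasibility for almost every $U$ is exactly $P(P-1)$, whatever the size of the network. Symmetric designs, in comparison, can fail at connectivity $N/2$.
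\end{abstract}

\section{Introduction}
In consensus optimization, any connected undirected network admits combination weights that drive its agents to agreement. Multitask networks are different, since the topology must also be compatible with the relations among the tasks. We study this compatibility in the framework of Nassif, Vlaski, and Sayed~\cite{partI,partII}. There are $N$ agents, and agent $k$ holds a cost $J_k$ and a parameter vector $w_k\in\R^L$. The network solves:
\begin{equation}
\min\ \sum_{k=1}^NJ_k(w_k)\quad\text{subject to}\quad\col\{w_1,\ldots,w_N\}\in\cR(\cU),\qquad\cU=U\otimes I_L,
\end{equation}
where $\cR(\cdot)$ is the range space and $U$ is an $N\times P$ matrix. In words, each task is a known linear combination of $P$ unknown vectors of length $L$. This is the model used for inference under smoothness in~\cite[Sec.~IV]{partII}. The strategy of~\cite{partI,partII} is:
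\begin{equation}
\label{eq:strategy}
\psi_{k,i}=w_{k,i-1}-\mu\widehat{\nabla J_k}(w_{k,i-1}),\qquad w_{k,i}=\sum_{\ell\in\cN_k}A_{k\ell}\psi_{\ell,i},
\end{equation}
with step-size $\mu$, stochastic gradients $\widehat{\nabla J_k}$, and neighborhoods $\cN_k\ni k$. The $L\times L$ blocks $A_{k\ell}$ form a matrix $\cA$ whose powers must converge to the orthogonal projector $\PU$ onto $\cR(\cU)$. Equivalently, $\cA$ must solve:
\begin{equation}
\label{eq:feas}
\begin{array}{cl}
\text{find}&\cA\in\R^{NL\times NL}\\
\text{such that}&\cA\,\cU=\cU,\quad\cU^\top\cA=\cU^\top,\quad A_{k\ell}=0\ \text{ for }\ell\notin\cN_k,\\
&\rho(\cA-\PU)<1,
\end{array}
\end{equation}
where $\rho(\cdot)$ is the spectral radius. Under the conditions on the costs and the gradient noise in~\cite[Theorem~2]{partII}, and with $U^\top U=I_P$, every solution of~\eqref{eq:feas} yields the small step-size mean-square-deviation (MSD) of the centralized algorithm:
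\begin{equation}
\label{eq:msd}
\text{MSD}=\frac{\mu}{2N}\tr\left((\cU^\top\mathcal{H}^o\cU)^{-1}\cU^\top\mathcal{C}^o\cU\right).
\end{equation}
Here $\mathcal{H}^o$ and $\mathcal{C}^o$ are the Hessian and the noise covariance at the minimizer. The graph does not appear in~\eqref{eq:msd}. To first order in $\mu$, its only role is to decide whether~\eqref{eq:feas} has a solution.

That question is left open in~\cite{partII}. It is observed there that larger subspaces call for better connected graphs, and a convex program is proposed that adds links until a Hermitian solution exists. Feasibility is assumed in~\cite{barbarossa}, and the later work~\cite{marquis} also uses symmetric matrices. For projection by graph filters, a necessary condition is derived in~\cite{romero}, where sufficient conditions are described as much harder to obtain. A continuous-time counterpart is studied in~\cite{bianchin}, and finite-time computation with time-varying weights in~\cite{kar}. Symmetric solutions correspond to positive semi-definite stress matrices, a connection that is familiar from formation control~\cite{lin}. By~\cite{cgt}, a globally rigid graph has such a matrix for \emph{some} open set of subspaces. However, the designer does not choose the subspace, and other open sets can fail even on very dense graphs~\cite{cg}.

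Without symmetry, problem~\eqref{eq:feas} asks for a stable matrix in a linear space of matrices. Conditions for this are known for zero patterns~\cite{belabbas}, and eigenvalue assignment is understood for generic complex spaces~\cite{hrw}. A nonzero trace is needed in both cases. Neither theory covers the spaces defined by~\eqref{eq:feas}, and the closely related static output feedback problem is NP-hard~\cite{lofberg}.

We show that the problem nevertheless has an exact answer when $L$ is large. The simulations in~\cite{partII} take $\cA=A\otimes I_L$, but the constraint does not force this form. The blocks $A_{k\ell}$ may mix coordinates at no cost in communication, and this enlarges the set of feasible networks. Section~\ref{sec:feas} gives necessary and sufficient conditions for every undirected graph and every $U$. Section~\ref{sec:constr} presents the eigenvalue assignment theorem behind them. Section~\ref{sec:conn} turns the qualitative observation of~\cite{partII} into the sharp connectivity threshold $P(P-1)$, and Section~\ref{sec:ex} gives examples on which symmetric and Kronecker designs both fail.

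\section{Feasibility analysis}
\label{sec:feas}
\subsection{Modeling assumptions}
\begin{assumption}{\emph{(Network and subspace).}}
The graph $G$ is undirected. The matrix $U$ is real and has rank $P<N$.
\end{assumption}
\noindent This assumption holds throughout. We write $n\triangleq N-P$ and denote the $k$-th row of $U$ by $u_k^\top$. A matrix or polynomial is \emph{Hurwitz} if its eigenvalues or zeros all have negative real parts. Positive definite and semi-definite matrices are symmetric by convention, and $e_{ij}$ denotes a matrix unit.

\subsection{Reduction to a space of matrices}
Consider the linear space:
\begin{equation}
\cS(G,U)\triangleq\left\{S\in\R^{N\times N}\ \middle|\ SU=0,\ U^\top S=0,\ S_{k\ell}=0\text{ for }\ell\notin\cN_k\right\}.
\end{equation}
Its elements vanish on $\cR(U)$ and act on $\cR(U)^\perp$. In an orthonormal basis of $\cR(U)^\perp$, they form a space $\cS\subseteq\R^{n\times n}$ that is closed under transposition. We set $\cS_m\triangleq\cS\otimes\R^{m\times m}$. The \emph{blocks} of a matrix $X=\sum_{\alpha,\beta}X_{\alpha\beta}\otimes e_{\alpha\beta}$ are the $n\times n$ matrices $X_{\alpha\beta}$.

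\begin{lemma}{\emph{(Reduction).}}
\label{lem:red}
Problem~\eqref{eq:feas} is feasible if and only if $\cS_L$ contains a Hurwitz matrix. It has a symmetric solution if and only if $\cS$ contains a positive definite matrix or, equivalently, no nonzero $R\succeq0$ satisfies $\tr(RS)=0$ for all $S\in\cS$.
\end{lemma}
\begin{proof}
The linear constraints in~\eqref{eq:feas} say that $\cA-I\in\cS(G,U)\otimes\R^{L\times L}$. Then $\cA-\PU$ vanishes on $\cR(\cU)$ and equals $I+X$ on its orthogonal complement, with $X\in\cS_L$. If $\rho(I+X)<1$, then $X$ is Hurwitz. If $X$ is Hurwitz, then $\rho(I+tX)<1$ for small $t>0$. A symmetric Hurwitz $X$ has negative definite diagonal blocks, and $S\succ0$ gives the Hurwitz matrix $-S\otimes I_L$. The last equivalence follows from convex separation.
\end{proof}

\subsection{Exact feasibility conditions}
A Hurwitz matrix is invertible, its trace on any nonzero invariant subspace is negative, and the same holds for its inverse. These facts lead to three conditions. Let $\cT\subseteq\R^{n\times n}$ be the span of the blocks of $X^{-1}$, over all $m\geq1$ and all invertible $X\in\cS_m$. Products of subspaces denote spans of products.
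\begin{itemize}
\item[(C1)] $\dim(\cS\cV)\geq\dim\cV$ for every subspace $\cV\subseteq\R^n$.
\item[(C2)] No nonzero $R\succeq0$ that commutes with all of $\cS$ satisfies $\tr(RS)=0$ for all $S\in\cS$.
\item[(C3)] No nonzero $R\succeq0$ that commutes with all of $\cS$ satisfies $\tr(RT)=0$ for all $T\in\cT$.
\end{itemize}
Condition (C1) says that $\cS$ has full non-commutative rank. It holds if and only if $\cS_m$ contains an invertible matrix for some $m$, and in that case $\cS_m$ contains one for every $m\geq n$; see~\cite[Theorem~1.8]{dm} and~\cite{iqs}. For rational data it can be decided in deterministic polynomial time~\cite{iqs}. The space $\cT$ is then found by linear algebra.

\begin{lemma}{\emph{(Space of inverses).}}
\label{lem:inv}
Assume \emph{(C1)}. Let $Y\in\cS_n$ be invertible, and let $\cT_0$ be the span of the blocks of $Y^{-1}$. Then:
\begin{equation}
\label{eq:T}
\cT=\sum_{j=0}^{n^2-1}\cT_0(\cS\cT_0)^j.
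\end{equation}
For $m\geq n^3+n$, the inverses of the invertible elements of $\cS_m$ span $\cT\otimes\R^{m\times m}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:inv}.
\end{proof}

Each of (C2) and (C3) is therefore a semi-definite feasibility test of size $n$, which does not involve $L$. The main result is that there are no other obstructions.

\begin{theorem}{\emph{(Characterization of feasibility).}}
\label{thm:main}
There is a polynomially bounded function $L_0(n)$ such that, for every $G$ and $U$, the following statements are equivalent:
\begin{itemize}
\item[(a)] Problem~\eqref{eq:feas} is feasible for some $L\geq1$.
\item[(b)] Problem~\eqref{eq:feas} is feasible for every even $L\geq L_0(n)$.
\item[(c)] Conditions \emph{(C1)}, \emph{(C2)}, and \emph{(C3)} hold.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

It is useful to compare (C2) with Lemma~\ref{lem:red}. Any nonzero $R\succeq0$ orthogonal to $\cS$ rules out a symmetric design, whereas (C2) involves only those $R$ that also commute with $\cS$. If only multiples of the identity commute with $\cS$, then (C2) and (C3) merely ask that the trace not vanish identically on $\cS$ or on $\cT$.

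Theorem~\ref{thm:main} makes no genericity assumption, so it covers the Laplacian eigenvectors used in~\cite{partII}. An odd $L$ can be made even by appending one dummy coordinate with a quadratic cost. The worst-case bound from the proof is very large, $L_0(n)=O(n^{67})$. In the setting of Section~\ref{sec:conn} it drops to $10n^2$.

\section{Constructing a combination matrix $\cA$}
\label{sec:constr}
Replacing scalar coefficients by matrices is known to produce invertible elements~\cite{dm,iqs} and simple eigenvalues~\cite{kv} in spaces of matrices. Here we need to control the entire spectrum.

Let $\cL\subseteq\R^{\nu\times\nu}$ be a linear space whose set $\cL^\times$ of invertible elements is nonempty. Let $\Gamma$ be the group generated by $\cL^\times$, and let $\fA$ be the algebra generated by $\cL$. By the Cayley--Hamilton theorem, $\Gamma\subseteq\fA$. We write $[\fA,\fA]$ for the span of the commutators in $\fA$. For $k\geq1$, define:
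\begin{equation}
V_{\pm k}\triangleq\text{span}\left\{g\,Y_1^{\pm1}\cdots Y_k^{\pm1}g^{-1}\ \middle|\ g\in\Gamma,\ Y_1,\ldots,Y_k\in\cL^\times\right\},
\end{equation}
with the same sign throughout. We call $\cL$ \emph{regular} if:
\begin{itemize}
\item[(R1)] $\fA$ is semisimple;
\item[(R2)] $\fA$ is generated by the matrices $gY'Y^{-1}g^{-1}$, where $g\in\Gamma$ and $Y,Y'\in\cL^\times$;
\item[(R3)] $[\fA,\fA]\subseteq V_k$ for every $k\neq0$.
\end{itemize}
Below, $[x^k]$ extracts the coefficient of $x^k$, and logarithms are formal power series.

\begin{theorem}{\emph{(Eigenvalue assignment).}}
\label{thm:real}
Let $\cL$ be regular, $q=\nu^2$, and $a\geq5q$. A dense set of tuples $(Y_1,\ldots,Y_{2a})\in(\cL^\times)^{2a}$ has the following property. Put $F_+=Y_a^{-1}\cdots Y_1^{-1}$ and $F_-=Y_{2a}\cdots Y_{a+1}$. Let $Q(\lambda)=\sum_{e=-a}^aQ_e\lambda^e$ have coefficients in $\fA$ and satisfy:
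\begin{equation}
\label{eq:ends}
Q(\lambda)=\lambda^af_+(1/\lambda)F_+=\gamma\lambda^{-a}F_-f_-(\lambda),
\end{equation}
where $\gamma\in\R\setminus\{0\}$ and $f_\pm$ are matrix polynomials with:
\begin{equation}
\label{eq:jets}
f_\pm(0)=I,\qquad[x^k]\log f_\pm(x)\in V_{\pm k}\quad\text{for }1\leq k<2q.
\end{equation}
Then there is $B\in\R^{2a\times2a}$ such that the eigenvalues of
\begin{equation}
\label{eq:X}
X=\diag\{Y_1,\ldots,Y_{2a}\}(B\otimes I_\nu)
\end{equation}
are the $2a\nu$ zeros of $\det(\lambda^aQ(\lambda))$, counted with multiplicity.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:real}.
\end{proof}

Up to the order of the Kronecker factors, $X$ belongs to $\cL\otimes\R^{2a\times2a}$. The realization has no auxiliary eigenvalues, and only $2q$ coefficients at each end of $Q$ are restricted, however large $a$ is. Conditions (C2) and (C3) provide positive definite elements of $V_1$ and $V_{-1}$. To avoid needing anything from the other spaces $V_k$, we make both ends of $Q$ agree with exponentials, whose logarithms are linear. This is compatible with stability.

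\begin{lemma}{\emph{(Hurwitz approximation of the exponential).}}
\label{lem:exp}
For every integer $p\geq1$, there is a real Hurwitz polynomial $h$ of degree at most $576p^8$ with $h(x)=e^x+O(x^{p+1})$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:exp}.
\end{proof}

\section{Connectivity requirements}
\label{sec:conn}
We now seek conditions on the graph alone. An array of real numbers is \emph{generic} if its entries are algebraically independent over $\mathbb{Q}$. Almost every $U$ is generic.

A graph is \emph{globally rigid in $\R^d$} if every generic placement $p_1,\ldots,p_N\in\R^d$ of its nodes is determined, up to congruence, by the lengths of the links. The \emph{stress matrices} of the placement are the symmetric elements of $\cS(G,U_0)$, where $U_0$ has rows $[1~~p_k^\top]$. If $G$ has $|E|$ links, they form a space of dimension at least $|E|-dN+\binom{d+1}{2}$. We use two results from rigidity theory:
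\begin{itemize}
\item If $G$ is globally rigid in $\R^d$ and $N\geq d+2$, then some generic placement has a positive semi-definite stress matrix of rank $N-d-1$ \cite[Theorem~2.10]{cgt}.
\item Every $d(d+1)$-connected graph is globally rigid in $\R^d$ \cite[Theorem~1.2]{villanyi}.
\end{itemize}
Connectivity always means vertex connectivity.

\begin{theorem}{\emph{(Finite-time projection for generic subspaces).}}
\label{thm:gen}
Let $P\geq2$ and $N\geq P+2$. Assume that $G$ is globally rigid in $\R^{P-1}$ and that:
\begin{equation}
\label{eq:edges}
|E|\geq(P-1)N-\binom{P}{2}+2.
\end{equation}
Then, for every generic $U$ and every even $L\geq10n^2$, problem~\eqref{eq:feas} has a solution with $\rho(\cA-\PU)=0$. In particular, $\cA^i=\PU$ for all $i\geq nL$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:gen}.
\end{proof}

Global rigidity already forces $|E|\geq(P-1)N-\binom P2+1$, so~\eqref{eq:edges} asks for at most one more link. With that link and with matrix weights, the open set of feasible subspaces supplied by~\cite{cgt} becomes a set of full measure.

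\begin{theorem}{\emph{(Sharp connectivity threshold).}}
\label{thm:thr}
\begin{itemize}
\item[(a)] Let $P\geq3$. The conclusion of Theorem~\ref{thm:gen} holds for every $P(P-1)$-connected graph.
\item[(b)] Let $P\geq3$. There are arbitrarily large $(P(P-1)-1)$-connected graphs on which~\eqref{eq:feas} is infeasible for every generic $U$ and every $L$.
\item[(c)] Let $P=2$ and $N\geq4$. The conclusion of Theorem~\ref{thm:gen} holds if $G$ is $2$-connected and is not a cycle. For every other graph, there is a set of matrices $U$ of positive measure for which~\eqref{eq:feas} is infeasible for every $L$.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:thr}.
\end{proof}

Combining part (a) with~\cite[Theorem~2]{partII}, we find that every $P(P-1)$-connected network can attain the centralized performance~\eqref{eq:msd}, for almost every subspace and every even $L\geq10n^2$. It does so with the unmodified strategy~\eqref{eq:strategy}, using constant weights and one transmitted vector per agent and iteration.

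\section{Illustrative examples}
\label{sec:ex}
\emph{Symmetric designs.} Let $P\geq2$, and let $G$ be complete bipartite with parts $\cJ_1$ and $\cJ_2$. Fix an indefinite symmetric $P\times P$ matrix $\Sigma$. Consider the open set of matrices $U$ for which $u_k^\top\Sigma u_k$ is positive on $\cJ_1$ and negative on $\cJ_2$. This is the separation by a quadric used in~\cite{cg}. Every $S\in\cS(G,U)$ satisfies:
\begin{equation}
S_{kk}u_k=-\sum_{\ell\in\cJ_2}S_{k\ell}u_\ell\quad(k\in\cJ_1),\qquad S_{\ell\ell}u_\ell=-\sum_{k\in\cJ_1}S_{k\ell}u_k\quad(\ell\in\cJ_2).
\end{equation}
Multiplying by $u_k^\top\Sigma$ and $u_\ell^\top\Sigma$, respectively, and subtracting the two sums, we get:
\begin{equation}
\label{eq:quad}
\sum_{k=1}^N|u_k^\top\Sigma u_k|\,S_{kk}=0.
\end{equation}
Thus $S\succeq0$ forces $S=0$, and there is no symmetric solution for any $L$. With equal parts, the graph is $N/2$-connected. For large $N$, Theorem~\ref{thm:thr} gives finite-time solutions for almost all of these $U$.

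\emph{Kronecker designs.} Take $P=2$ and $G=K_{2,3}$, with $U$ generic in the same open set. The skew-symmetric part of any $S\in\cS(G,U)$ has zero diagonal and annihilates $U$, so its rows vanish at the nodes of degree two. Every link meets such a node, and hence $S$ is symmetric. No solution of the form $A\otimes I_L$ therefore exists, symmetric or not. Yet a finite-time solution exists for every even $L\geq90$.

\emph{The trace conditions.} If $|u_k^\top\Sigma u_k|=1$ for all $k$ in the first example, then~\eqref{eq:quad} shows that (C2) fails with $R=I$. Genericity therefore cannot be dropped from Theorem~\ref{thm:thr}(a).

The proof of Theorem~\ref{thm:main} applies to any space $\cS$ that is closed under transposition, and in this generality (C3) is not redundant. Let $f_1,\ldots,f_4$ be a basis of $\R^4$ whose inverse Gram matrix is $2I$ minus the adjacency matrix of the path $1$--$3$--$2$--$4$. All inner products $f_i^\top f_j$ are then positive. The span $\cS$ of $f_1f_2^\top$, $f_2f_1^\top$, $f_3f_4^\top$, $f_4f_3^\top$ generates $\R^{4\times4}$ and satisfies (C1) and (C2). The space $\cT$ is spanned by the same four products formed from the dual basis, all of which have zero trace.

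\section{Conclusion}
For long parameter vectors, feasibility of the combination step is decided by one rank condition and two trace conditions. For generic subspaces it is guaranteed by global rigidity with two independent stresses, and the sharp connectivity requirement is $P(P-1)$ when $P\geq3$. These are existence results. We have not bounded the size of the weights, which affects the transient behavior and the range of step-sizes over which~\eqref{eq:msd} is accurate. For small $L$, conditions (C1)--(C3) remain necessary but are not sufficient, and the least $L$ at which they become sufficient remains open.

\appendices
\section{Proof of Lemma~\ref{lem:inv}}
\label{app:inv}
The spaces $\sum_{i\leq j}\cT_0(\cS\cT_0)^i$ increase with $j$ and stay constant once two consecutive ones agree. The right-hand side of~\eqref{eq:T} thus contains $\cT_0(\cS\cT_0)^j$ for all $j$.

Let $X\in\cS_m$ be invertible. Let $X',Y'\in\cS_{mn}$ be the direct sums of $n$ copies of $X$ and of $m$ copies of $Y$, respectively. By the Cayley--Hamilton theorem, $X'^{-1}=(Y'^{-1}X')^{-1}Y'^{-1}$ is a linear combination of the matrices $(Y'^{-1}X')^jY'^{-1}$. Its blocks therefore lie in the right-hand side of~\eqref{eq:T}.

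Conversely, form the upper bidiagonal element of $\cS_{n^3}$ with $n^2$ diagonal entries $Y$ and superdiagonal entries $S_i\otimes e_{\alpha_i\beta_i}$, where $S_i\in\cS$. The $(1,j+1)$ entry of its inverse is:
\begin{equation}
(-1)^jY^{-1}(S_1\otimes e_{\alpha_1\beta_1})Y^{-1}\cdots(S_j\otimes e_{\alpha_j\beta_j})Y^{-1}.
\end{equation}
The blocks of these matrices span $\cT_0(\cS\cT_0)^j$, which proves~\eqref{eq:T}. For $m\geq n^3+n$, take a direct sum with an invertible element of $\cS_{m-n^3}$. This shows that the blocks of the inverses in $\cS_m$ span $\cT$. The span of those inverses is invariant under left and right multiplication by $I\otimes\R^{m\times m}$, so it equals $\cT\otimes\R^{m\times m}$.

\section{Proof of Theorem~\ref{thm:real}}
\label{app:real}
We begin with a spanning property. Let $\theta$ range over a nonempty Zariski-open subset of a real vector space. Let $\Phi(\theta)$ be invertible linear maps on $\R^{\nu\times\nu}$, and let $w(\theta_1,\ldots,\theta_k)\in\R^{\nu\times\nu}$. Both are assumed rational in the parameters and defined on the whole parameter set. Let $V$ be the smallest subspace that contains all values of $w$ and is invariant under every $\Phi(\theta)$.

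\begin{lemma}{\emph{(Consecutive terms span).}}
\label{lem:span}
Put $t_j=\Phi(\theta_1)\cdots\Phi(\theta_{j-1})\,w(\theta_j,\ldots,\theta_{j+k-1})$. Then $t_1,\ldots,t_{\nu^2}$ span $V$ on a nonempty Zariski-open set of parameters.
\end{lemma}
\begin{proof}
All $t_j$ lie in $V$. Let $r$ be the largest number for which $t_1,\ldots,t_r$ can be linearly independent. It suffices to show that $r\geq\dim V$.

Any run of consecutive terms is the image, under an invertible map, of an initial run with shifted parameters. Fix $j>r$. For almost all parameters, any $r$ consecutive terms among $t_1,\ldots,t_j$ are therefore independent, and any $r+1$ consecutive terms are dependent. Hence $t_1,\ldots,t_r,t_j$ are dependent for almost all parameters, and by continuity for all parameters.

Now fix $\theta_1,\ldots,\theta_{r+k-1}$ so that $t_1,\ldots,t_r$ are independent. Their span contains every $t_j$ with $j\geq r+k$, for all values of the remaining parameters. These terms span $\Phi(\theta_1)\cdots\Phi(\theta_{r+k-1})V$, so $r\geq\dim V$.
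\end{proof}

We apply this lemma finitely many times below, and take $(Y_1,\ldots,Y_{2a})$ in the intersection of the resulting Zariski-open sets. This intersection is dense and does not depend on $Q$.

\emph{Step 1: A determinant identity.} Put $T_j=\lambda Y_j^{-1}$ for $j\leq a$ and $T_j=\lambda^{-1}Y_j$ for $j>a$. Assign a real weight $c_{[l,j]}$ to each interval $[l,j]\subseteq\{1,\ldots,2a\}$. Define $H\in\R^{2a\times2a}$ by $H_{j,j+1}=1$, $H_{jl}=-c_{[l,j]}$ for $l\leq j$, and zero elsewhere. Consider the recursion:
\begin{equation}
\Theta_1=I,\qquad\Theta_{j+1}=T_j\Theta_j+\sum_{l\leq j}c_{[l,j]}\Theta_l,\qquad\Theta\triangleq\Theta_{2a+1}.
\end{equation}
The matrix $\diag\{T_j\}-H\otimes I$ maps $\col\{\Theta_1,\ldots,\Theta_{2a}\}$ to $\col\{0,\ldots,0,\Theta\}$. Deleting its first block column and last block row leaves a block triangular matrix with diagonal blocks $-I$. Hence:
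\begin{equation}
\label{eq:det}
\det\left(\diag\{T_j\}-H\otimes I\right)=\pm\det\Theta(\lambda).
\end{equation}
Multiply block row $j$ on the left by $Y_j$ if $j\leq a$, and by $-\lambda$ if $j>a$. The matrix becomes:
\begin{equation}
\lambda(B_1\otimes I)-\diag\{Y_j\}(B_0\otimes I)
\end{equation}
for some real $B_0$ and $B_1$. Its determinant is a nonzero constant times $\det(\lambda^a\Theta(\lambda))$. If $\Theta=Q$, this polynomial has degree $2a\nu$ by~\eqref{eq:ends}. Then $B_1$ is invertible, and $B=B_0B_1^{-1}$ proves the theorem. It remains to choose the weights so that $\Theta=Q$.

\emph{Step 2: Admissible intervals.} Unrolling the recursion expresses $\Theta$ as a sum over families of pairwise disjoint intervals. Each family contributes the product of its weights, times the word $T_{2a}\cdots T_1$ with the covered factors deleted. We allow nonzero weights only on the following intervals:
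\begin{itemize}
\item $[1,a]$, with weight $\gamma$, and $[a+1,2a]$, with weight $1$;
\item \emph{short} intervals, of length less than $2q$, whose right endpoint is in $[a-q+1,a]$ or whose left endpoint is in $[a+1,a+q]$;
\item \emph{crossing} intervals $[i+1,2a-i']$ with $0\leq i,i'\leq a-q$.
\end{itemize}
A crossing interval meets every allowed interval, so it can only occur alone. The short intervals in each half cover fewer than $3q$ positions in total. Consequently:
\begin{equation}
\label{eq:expand}
\begin{split}
\Theta(\lambda)={}&\left(\lambda^{-a}F_-p_-(\lambda)+I\right)\left(\lambda^ap_+(1/\lambda)F_++\gamma I\right)\\
&+\sum_{i,i'}c_{[i+1,2a-i']}\,\lambda^{i-i'}\,Y_{2a}\cdots Y_{2a-i'+1}\,Y_i^{-1}\cdots Y_1^{-1}.
\end{split}
\end{equation}
Here $p_+$ and $p_-$ are polynomials over $\fA$ of degree less than $3q$, with $p_\pm(0)=I$. They depend only on the short weights in the first and second half, respectively.

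\emph{Step 3: The two ends.} We claim that, for any choice of the short weights and any $k\geq1$:
\begin{equation}
\label{eq:logp}
[x^k]\log p_\pm(x)\in V_{\pm k}.
\end{equation}
Let $H_+$ be the $a\times a$ matrix built like $H$ from the short weights of the first half, and put $X_+=\diag\{Y_1,\ldots,Y_a\}(H_+\otimes I)$. Let $\cV\subseteq\mathbb{C}^\nu$ be any $\fA$-invariant subspace. Identity~\eqref{eq:det}, applied to the first half and restricted to $\cV$, gives:
\begin{equation}
\det\left(p_+(x)|_{\cV}\right)=\det\left((I-xX_+)|_{\cV^a}\right).
\end{equation}
Taking logarithms, we see that the element
\begin{equation}
\label{eq:elt}
[x^k]\log p_+(x)+\frac1k\sum_{j=1}^a(X_+^k)_{jj}\in\fA
\end{equation}
has zero trace on every such $\cV$. By (R1), the complexification of $\fA$ is a product of full matrix algebras, each of whose simple modules occurs in $\mathbb{C}^\nu$. Thus~\eqref{eq:elt} lies in $[\fA,\fA]$, and so in $V_k$ by (R3). Each $\nu\times\nu$ diagonal entry $(X_+^k)_{jj}$ also lies in $V_k$. This proves~\eqref{eq:logp} for $p_+$. For $p_-$, use the second half with $Y_j^{-1}$ in place of $Y_j$.

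A short interval $[j-k+1,j]$ in the first half, or $[l,l+k-1]$ in the second, contributes to $[x^k]p_+$ or $[x^k]p_-$ its weight times, respectively:
\begin{align}
&Y_a^{-1}\cdots Y_{j+1}^{-1}\left(Y_{j-k+1}\cdots Y_j\right)Y_{j+1}\cdots Y_a,\\
&Y_{a+1}^{-1}\cdots Y_{l-1}^{-1}\left(Y_l^{-1}\cdots Y_{l+k-1}^{-1}\right)Y_{l-1}\cdots Y_{a+1}.
\end{align}
Apply Lemma~\ref{lem:span} with $\Phi(Y)W=Y^{-1}WY$, taking $\theta_i=Y_{a+1-i}$ in the first case and $\theta_i=Y_{a+i}$ in the second. The $q$ matrices of each kind span $V_k$ and $V_{-k}$, respectively. The weights of length $k$ can therefore change $[x^k]p_\pm$ by any element of $V_{\pm k}$, without affecting lower coefficients.

Suppose that $p_\pm\equiv f_\pm$ modulo $x^k$, where $k<2q$. Then:
\begin{equation}
[x^k](f_\pm-p_\pm)=[x^k](\log f_\pm-\log p_\pm)\in V_{\pm k}
\end{equation}
by~\eqref{eq:jets} and~\eqref{eq:logp}, so this difference can be removed. By induction we arrange that $p_\pm\equiv f_\pm$ modulo $x^{2q}$.

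The product in~\eqref{eq:expand} equals $\lambda^ap_+(1/\lambda)F_++\gamma\lambda^{-a}F_-p_-(\lambda)$ plus terms whose degrees lie strictly between $-3q$ and $3q$. Since $a\geq5q$, this product now agrees with $Q$ in every degree $e$ with $|e|>a-2q$.

\emph{Step 4: The middle coefficients.} Fix $0\leq e\leq a-2q$, and use the $q$ crossing intervals with $i=e+i'$ and $0\leq i'<q$. After right multiplication by $Y_1\cdots Y_e$, their matrices in~\eqref{eq:expand} are the terms of Lemma~\ref{lem:span} for:
\begin{equation}
w=I,\qquad\theta_j=(Y_{2a+1-j},Y_{e+j}),\qquad\Phi(Y',Y)W=Y'WY^{-1}.
\end{equation}
The corresponding space $V\subseteq\fA$ is finite-dimensional, so it is also invariant under the inverses of these maps. It is thus invariant under conjugation by $\Gamma$ and under left multiplication by every $Y'Y^{-1}$. As it contains $I$, condition (R2) gives $V=\fA$. For $-(a-2q)\leq e<0$, use $0\leq i<q$ and $i'=i-e$, and remove a common left factor instead.

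The crossing weights can therefore add any element of $\fA$ to each coefficient of degree $|e|\leq a-2q$, independently for each $e$. Choosing them appropriately gives $\Theta=Q$.

\section{Proof of Lemma~\ref{lem:exp}}
\label{app:exp}
Set $\eta=1/(288p^5)$, $\tau=1-\eta$, $J=2p/\eta$, and $D=p^2J=576p^8$. Define:
\begin{equation}
\psi_\infty(\zeta)=\frac{\eta}{1-\tau\zeta},\qquad\psi(\zeta)=\psi_\infty(\zeta)\,\frac{1-(\tau\zeta)^J}{1-\tau^J},\qquad w=\frac{1-\zeta}{2}.
\end{equation}
The function $\psi$ is a polynomial of degree $J-1$ with $\psi(1)=1$. For $|\zeta|\leq1$, we have $|\psi_\infty|\leq1$ and $|1-\psi_\infty|=|\tau-\tau\zeta|/|1-\tau\zeta|\leq1$. Since $\tau^{-J}\geq1+J\eta=1+2p$, we also have $|\psi/\psi_\infty-1|\leq1/p$. It follows that $|1-\psi|\leq1+1/p$ and $|w\psi|\leq2\eta$. Consider the polynomial:
\begin{equation}
v(\zeta)=w\left(1-(1-\psi)^p\right)=w\psi\sum_{j=0}^{p-1}(1-\psi)^j.
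\end{equation}
It has degree at most $pJ$ and satisfies $v=w+O(w^{p+1})$. On the closed unit disc, $|v|\leq\delta\triangleq6p\eta$. Note that $D\delta^2=1/4$ and $\delta\leq1/2$.

Let $\varphi_p$ be the Taylor polynomial of order $p$ of:
\begin{equation}
\varphi(w)=(1-w)^De^{Dw/(1-w)}=\exp\left(D\sum_{k\geq2}\left(1-\frac1k\right)w^k\right).
\end{equation}
The Taylor coefficients are nonnegative. On the closed unit disc, we therefore have:
\begin{equation}
|\varphi_p(v)-1|\leq\varphi(\delta)-1\leq e^{2D\delta^2}-1<1.
\end{equation}
Thus $\varphi_p(v(\zeta))$ is a polynomial of degree at most $D$ with no zeros in that disc.

Substitute $\zeta=(1-u)/(1+u)$, so that $w=u/(1+u)$ and $\varphi(w)=e^{Du}(1+u)^{-D}$. Then $(1+u)^D\varphi_p(v)$ is a real polynomial in $u$ of degree at most $D$. It has no zeros in $\text{Re}\,u\geq0$ and equals $e^{Du}+O(u^{p+1})$. Setting $u=x/D$ gives $h$.

\section{Proof of Theorem~\ref{thm:main}}
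\label{app:main}
Clearly (b) implies (a). Assume (a), and let $X\in\cS_L$ be Hurwitz. It maps $\cV\otimes\R^L$ injectively into $(\cS\cV)\otimes\R^L$, which gives (C1). If a nonzero $R\succeq0$ commutes with $\cS$, then the eigenspaces of $R\otimes I$ are invariant under the Hurwitz matrices $X$ and $X^{-1}$. Hence $\tr((R\otimes I)X^{\pm1})<0$. So $R$ is not orthogonal to all diagonal blocks of $X$, nor to all those of $X^{-1}$. This gives (C2) and (C3).

We now assume (c) and prove (b). Fix $m\geq n^3+n$ and $s\geq2$. We use the notation of Section~\ref{sec:constr}, indicating the underlying space where needed.

\emph{Step 1: Normalization.} The algebra generated by $\cS_m$ contains $I$, and hence contains $I\otimes\R^{m\times m}$. Its commutant therefore consists of the matrices $R\otimes I_m$ with $R$ commuting with $\cS$. Let $\Pi$ be the orthogonal projector onto this commutant for the trace inner product. It preserves traces and commutes with transposition. It also preserves positive semi-definiteness. Indeed, if $R'\succeq0$, then each spectral projector $E$ of $\Pi(R')$ is in the commutant, so $\tr(E\,\Pi(R'))=\tr(ER')\geq0$.

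Let $V$ be $V_1(\cS_m)$ or $V_{-1}(\cS_m)$. Both $V$ and $\Gamma$ are closed under transposition, so $V$ and $V^\perp$ are both invariant under conjugation by $\Gamma$. The orthogonal projector onto $V$ therefore preserves the fixed space of this action, which is the commutant. It thus commutes with $\Pi$, and $\Pi(V)\subseteq V$.

If $\Pi(V)$ contained no positive definite matrix, convex separation would give a nonzero $R'\succeq0$ orthogonal to it. Then $\Pi(R')=R\otimes I$ would be nonzero, positive semi-definite, and orthogonal to $V$. This contradicts (C2) or (C3), since $V_1(\cS_m)\supseteq\cS_m$ and, by Lemma~\ref{lem:inv}, $V_{-1}(\cS_m)\supseteq\cT\otimes\R^{m\times m}$.

We obtain positive definite matrices $Z_\pm\in V_{\pm1}(\cS_m)$ that commute with $\cS_m$. They lie in the algebra generated by $\cS_m$, so they also commute with each other. The space $\cK\triangleq Z_+^{-1}\cS_m$ is closed under transposition and satisfies:
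\begin{equation}
\label{eq:norm}
I\in V_1(\cK),\qquad0\prec Z_+Z_-\in V_{-1}(\cK).
\end{equation}

\emph{Step 2: The space $\cL\triangleq\cK\otimes\R^{s\times s}$ is regular.} Its algebra is $\fA=\fA(\cK)\otimes\R^{s\times s}$. This algebra is closed under transposition, which gives (R1).

Let $\Gamma_0$ be the group generated by the matrices $b=gY'Y^{-1}g^{-1}$ with $g\in\Gamma(\cK)$ and $Y,Y'\in\cK^\times$. It is normal in $\Gamma(\cK)$, and all elements of $\cK^\times$ have the same image in the quotient, which is therefore cyclic. For any $Y\in\cK^\times$, it follows that:
\begin{equation}
I\in V_1(\cK)\subseteq\text{span}(\Gamma_0)\,Y.
\end{equation}
The algebra $\text{span}(\Gamma_0)$ thus contains $Y^{-1}$, and hence $Y$. So the matrices $b$ generate $\fA(\cK)$. The generators in (R2) for $\cL$ include all $b\otimes I$ and all $I\otimes E$ with $E$ invertible. This proves (R2).

Fix $k\neq0$, and let $\fg=\{A\mid[A,V_k(\cL)]\subseteq V_k(\cL)\}$, which is a Lie algebra. For any $E\in\R^{s\times s}$ and small $t$, the matrix $I+t\,b\otimes E$ is a conjugate of $(Y\otimes I+tY'\otimes E)(Y\otimes I)^{-1}$ and lies in $\Gamma(\cL)$. Differentiating at $t=0$ gives $b\otimes E\in\fg$. For $i\neq j$, we have:
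\begin{equation}
[b\otimes e_{ii},\,c\otimes e_{ij}]=bc\otimes e_{ij}.
\end{equation}
Starting from $I\otimes e_{ij}\in\fg$ and $Y^k\otimes e_{ij}\in V_k(\cL)$, we deduce that both $\fg$ and $V_k(\cL)$ contain $\fA(\cK)\otimes e_{ij}$. Hence $V_k(\cL)$ also contains:
\begin{equation}
[c\otimes e_{ij},\,c'\otimes e_{ji}]=cc'\otimes e_{ii}-c'c\otimes e_{jj},\qquad c,c'\in\fA(\cK).
\end{equation}
Together, these matrices span all elements $\sum c_{ij}\otimes e_{ij}$ of $\fA$ with $\sum_ic_{ii}\in[\fA(\cK),\fA(\cK)]$. Every commutator in $\fA$ has this form, which proves (R3).

By~\eqref{eq:norm}, we also have $I\in V_1(\cL)$ and $Z\triangleq Z_+Z_-\otimes I_s\in V_{-1}(\cL)$.

\emph{Step 3: A stable target.} Let $\nu=smn$ and $q=\nu^2$. Take $h$ from Lemma~\ref{lem:exp} with $p=2q$. Let $D\geq2q$ be its exact degree and $h_D$ its leading coefficient. The reversed polynomial $\hat h(x)=x^Dh(1/x)/h_D$ is Hurwitz, has degree $D$, and satisfies $\hat h(0)=1$. Let $a\geq\max\{5q,D+2\}$ and $r=a-D$.

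Fix $Y_0\in\cL^\times$. Near each eigenvalue of $Y_0$, choose an analytic cube root of $z^{2a}$ with positive real part. The choices can be made compatible with complex conjugation, because $z^{2a}>0$ at real eigenvalues. This gives a real polynomial $W$ in $Y_0$ such that $W^3=Y_0^{2a}$ and $-W$ is Hurwitz.

Choose the tuple in Theorem~\ref{thm:real} close to $(Y_0,\ldots,Y_0)$. Then $C\triangleq F_+^{-1}F_-$ is close to $W^3$, and we may assume that $-CW^{-2}$ is Hurwitz. For $\epsilon>0$, define:
\begin{align}
M(\lambda)&=\lambda^{-r}(\lambda+1)^{2r-4}(\lambda I+CW^{-2})(\lambda I+W)^2(\lambda I+Z^D),\\
M_\epsilon(\lambda)&=M(\lambda)+\lambda^r\left(\hat h(\epsilon\lambda)-1\right)I+\lambda^{-r}CZ^D\left(\hat h(\epsilon Z^{-1}/\lambda)-I\right),\\
Q(\lambda)&=h_D\,\epsilon^{-D}F_+M_\epsilon(\lambda).
\end{align}
All coefficients lie in $\fA$, and the extreme terms of $M$ are $\lambda^rI$ and $\lambda^{-r}CZ^D$. The terms of $Q$ of degree above $r$ and below $-r$ show that~\eqref{eq:ends} holds with $\gamma=1$ and:
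\begin{equation}
f_+(x)\equiv h(x/\epsilon)I,\qquad f_-(x)\equiv h(xZ/\epsilon)\pmod{x^D}.
\end{equation}
Modulo $x^{2q}$, the logarithms are $xI/\epsilon$ and $xZ/\epsilon$. Hence~\eqref{eq:jets} holds.

As $\epsilon\to0$, the following limits hold locally uniformly on $\mathbb{C}\setminus\{0\}$:
\begin{equation}
M_\epsilon(\lambda)\to M(\lambda),\qquad\epsilon^rM_\epsilon(\lambda/\epsilon)\to\lambda^r\hat h(\lambda)I,\qquad\epsilon^rM_\epsilon(\epsilon\lambda)\to\lambda^{-r}CZ^D\hat h(Z^{-1}/\lambda).
\end{equation}
The determinants of the three limits have $2r\nu$, $D\nu$, and $D\nu$ zeros in the open left half-plane. By Rouch\'e's theorem, for small $\epsilon$, the function $\det M_\epsilon$ has three disjoint groups of that many zeros in the open left half-plane, with moduli of order $1$, $1/\epsilon$, and $\epsilon$. These account for all $2a\nu$ zeros of $\det(\lambda^aQ(\lambda))$.

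Theorem~\ref{thm:real} now gives a Hurwitz matrix $X'\in\cK\otimes\R^{2sa\times2sa}$. The positive definite matrix $Z_+\otimes I$ commutes with $X'$. Therefore $(Z_+\otimes I)X'\in\cS_{2sma}$ is Hurwitz as well.

\emph{Step 4: All large even lengths.} Apply the construction with $s=2$ and with $s=3$, each time taking for $m$ the least power of $s$ that is at least $n^3+n$. The two products $sm$ are coprime integers $u_1,u_2=O(n^3)$. The lengths $2u_1a$ and $2u_2a$ are feasible for all $a\geq a_0$, where $a_0=O(q^8)=O(n^{64})$ depends only on $n$. Feasible lengths are closed under addition, by taking direct sums. They therefore include every even $L\geq2\left((u_1+u_2)a_0+u_1u_2\right)$, a bound of order $n^{67}$.

\section{Proof of Theorem~\ref{thm:gen}}
\label{app:gen}
We show that $\cS$ itself is regular and that~\eqref{eq:jets} places no restriction on the logarithms. The proof uses the freedom to rescale the rows of $U$.

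\begin{lemma}{\emph{(Effect of rescaling).}}
\label{lem:scale}
Let $N>n\geq2$, and let $z_1,\ldots,z_N\in\R^n$ be such that any $n$ of them are independent. Let $\Psi$ be symmetric and not a multiple of $I$. There is a nonempty open set of positive vectors $\delta$ for which $K(\delta)=\sum_k\delta_kz_kz_k^\top$ has simple eigenvalues $\kappa_1>\cdots>\kappa_n>0$, with unit eigenvectors $v_i$, such that:
\begin{itemize}
\item[(i)] the ratios $\kappa_i/\kappa_j$, $i\neq j$, are pairwise distinct;
\item[(ii)] $v_i^\top\Psi v_{i+1}\neq0$ for $1\leq i<n$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mathcal{O}$ be the open set of $\delta\in\R^N$ for which $K(\delta)$ has simple eigenvalues. We first show that $\mathcal{O}$ is dense and connected.

The polynomial $\det(\kappa I-K(\delta))$ is homogeneous in $(\kappa,\delta)$ and has degree at most one in each $\delta_k$. In a nontrivial factorization, the two factors would be homogeneous and would involve disjoint sets of the variables $\delta_k$. By the Cauchy--Binet formula, every product of $n$ distinct variables $\delta_k$ occurs in $\det K(\delta)$. Setting $\kappa=0$, we would find a nonempty proper subset of $\{1,\ldots,N\}$ that meets all $n$-subsets in the same number of elements. This is impossible because $N>n$. The polynomial is thus irreducible.

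Let $\mathbb{F}$ be the field generated by the entries of the $z_k$, and let $\delta$ be algebraically independent over $\mathbb{F}$. By Gauss's lemma, the characteristic polynomial of $K(\delta)$ is irreducible over $\mathbb{F}(\delta)$. Hence each $z_k$ is a cyclic vector for $K(\delta)$, and so for $K(\delta)+tz_kz_k^\top$ for every real $t$. A symmetric matrix with a cyclic vector has simple eigenvalues. All coordinate lines through $\delta$ therefore lie in $\mathcal{O}$. Any two open balls contain points that are jointly algebraically independent over $\mathbb{F}$, and these points are joined within $\mathcal{O}$ by changing one coordinate at a time. So $\mathcal{O}$ is dense and connected.

The functions $\kappa_i\kappa_{j'}-\kappa_j\kappa_{i'}$ and $(v_i^\top\Psi v_{i+1})^2$ are real analytic on $\mathcal{O}$. It suffices to show that each function relevant to (i) or (ii) is nonzero somewhere. Choose distinct indices $k_1,\ldots,k_n$, set $\delta_{k_i}=\epsilon^{2^i}$, and set the other entries to zero. As $\epsilon\to0$, the $i$-th exterior power of $K(\delta)$ is dominated by the rank-one term formed from $z_{k_1}\wedge\cdots\wedge z_{k_i}$. Hence $\kappa_i$ is asymptotic to a positive multiple of $\epsilon^{2^i}$. Moreover, up to sign, the $v_i$ converge to the Gram--Schmidt vectors $g_i$ of $z_{k_1},\ldots,z_{k_n}$. The differences $2^i-2^j$, $i\neq j$, are distinct, which settles (i).

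For (ii), fix $i$ and suppose that $g_i^\top\Psi g_{i+1}=0$ for every choice of indices. For a set $\cJ$ of $i-1$ indices, let $\cV_\cJ$ be the orthogonal complement of $\{z_k\}_{k\in\cJ}$. Varying $k_i$ and $k_{i+1}$ shows that the projection onto $\cV_\cJ$ of each $z_k$, $k\notin\cJ$, is an eigenvector of the compression of $\Psi$ to $\cV_\cJ$. There are more than $\dim\cV_\cJ$ such projections, and any $\dim\cV_\cJ$ of them are independent. The compression is therefore a scalar $c_\cJ$.

If $\cJ$ and $\cJ'$ differ by one exchange, then $\cV_\cJ\cap\cV_{\cJ'}\neq\{0\}$. So all $c_\cJ$ equal one constant $c$. Any two vectors of the basis dual to $z_1,\ldots,z_n$ lie in a common $\cV_\cJ$, because $i-1\leq n-2$. Hence $\Psi=cI$, a contradiction.
\end{proof}

\emph{Step 1: One generic subspace.} By~\cite{cgt}, there is a generic placement in $\R^{P-1}$, with matrix $U_0$, that has a stress matrix $\Xi\Xi^\top$ where $\Xi\in\R^{N\times n}$ has rank $n$. The columns of $\Xi$ span $\cR(U_0)^\perp$. Any $P$ rows of $U_0$ are independent, so any $n$ of the rows $z_k^\top$ of $\Xi$ are independent. By~\eqref{eq:edges}, there is a second stress matrix $\Xi\Psi\Xi^\top$, with $\Psi$ symmetric and not a multiple of $I$.

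Choose $\Lambda=\diag\{t_1,\ldots,t_N\}$, with entries algebraically independent over $\mathbb{Q}(U_0)$, so that $\delta_k=t_k^{-2}$ is as in Lemma~\ref{lem:scale}. Then $U=\Lambda U_0$ is generic, and $\cS(G,U)=\Lambda^{-1}\cS(G,U_0)\Lambda^{-1}$. In the basis $\Lambda^{-1}\Xi$ of $\cR(U)^\perp$, the two rescaled stress matrices act as $K$ and $\Psi K$, where $K=\Xi^\top\Lambda^{-2}\Xi=K(\delta)$.

We claim that $\cS$ contains an invertible matrix and that:
\begin{equation}
\label{eq:full}
\text{the matrices in (R2) generate }\R^{n\times n},\qquad V_k=\R^{n\times n}\ \text{ for all }k\neq0.
\end{equation}
These properties are invariant under similarity, so we work in the eigenbasis of $K$. We have $K\in\cS^\times$, and $I+t\Psi=(K+t\Psi K)K^{-1}$ is one of the matrices in (R2) for small $t$. Conjugation by $K$ multiplies $e_{ij}$ by $\kappa_i/\kappa_j$. By Lemma~\ref{lem:scale}, any subspace that contains $\Psi$ and is invariant under this conjugation contains all $e_{i,i+1}$ and $e_{i+1,i}$.

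This observation applies to the algebra generated by the matrices in (R2), which is therefore $\R^{n\times n}$. It also applies to the Lie algebra $\{A\mid[A,V_k]\subseteq V_k\}$, which therefore contains all traceless matrices. Thus $V_k$ is zero, $\R I$, the space of traceless matrices, or $\R^{n\times n}$. It contains $K^k$, which is not scalar and has positive trace. This proves~\eqref{eq:full}.

\emph{Step 2: Every generic subspace.} Choose bases of $\cR(U)^\perp$ and $\cS(G,U)$ with entries in $\mathbb{Q}(U)$. Each assertion in~\eqref{eq:full} says that certain words in finitely many invertible elements of $\cS$ and their inverses span $\R^{n\times n}$. This is an open condition, so the elements can be taken to be rational combinations of the chosen basis. For any other generic $U'$, the field isomorphism $\mathbb{Q}(U)\to\mathbb{Q}(U')$ that sends $U$ to $U'$ preserves ranks. It carries these bases and elements to corresponding ones for $U'$. Hence~\eqref{eq:full} holds for every generic $U$, and $\cS$ is regular.

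\emph{Step 3: Placing the eigenvalues.} Apply Theorem~\ref{thm:real} with $\cL=\cS$ and $a=L/2\geq5n^2$. Choose all $Y_j$ close to one invertible matrix, so that $C=F_+^{-1}F_-$ has positive determinant. Put $\gamma=(\det C)^{-1/n}$. Gaussian elimination writes the matrix $\gamma C$, whose determinant is one, as a product of at most $n(n+1)$ matrices $I+te_{ij}$ with $i\neq j$. Padding with identity matrices gives $\gamma C=W_1\cdots W_{2a}$, where each $W_j$ has only the eigenvalue $1$. Take:
\begin{equation}
Q(\lambda)=\lambda^{-a}F_+(\lambda I+W_1)\cdots(\lambda I+W_{2a}).
\end{equation}
It satisfies~\eqref{eq:ends} with $f_\pm(0)=I$, and the rest of~\eqref{eq:jets} follows from~\eqref{eq:full}. We obtain $X\in\cS_L$ with all eigenvalues equal to $-1$. The $nL\times nL$ matrix $I+X$ is nilpotent. By the proof of Lemma~\ref{lem:red}, the corresponding $\cA$ has the stated properties.

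\section{Proof of Theorem~\ref{thm:thr}}
\label{app:thr}
\emph{Part (a).} The graph is globally rigid in $\R^{P-1}$ by~\cite{villanyi}. Also, $N\geq P(P-1)+1\geq P+2$ and $|E|\geq P(P-1)N/2\geq(P-1)N$. Hence~\eqref{eq:edges} holds, and Theorem~\ref{thm:gen} applies.

\emph{Part (b).} We use the graphs of Lov\'asz and Yemini~\cite{ly}, together with a forest decomposition as in body--bar rigidity~\cite{tay}. Put $\Delta=\binom P2$. Let $G_0$ be a simple $(2\Delta-1)$-regular and $(2\Delta-1)$-connected graph; such graphs exist with arbitrarily many vertices. Replace each vertex by a clique on $2\Delta-1$ nodes, and attach each incident edge to a different node of the clique. The resulting graph $G$ is $(2\Delta-1)$-connected; see~\cite{ly} and~\cite[Sec.~2.1]{villanyi}.

Let $S\in\cS(G,U)$, and let $\cJ$ be one of the cliques. Since $SU=0$ and $U^\top S=0$, the sum of $S_{k\ell}u_ku_\ell^\top-S_{\ell k}u_\ell u_k^\top$ over $k\in\cJ$ and all $\ell$ is zero. The terms with $\ell\in\cJ$ cancel, which leaves:
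\begin{equation}
\label{eq:flow}
\sum_{k\in\cJ,\ \ell\notin\cJ}\left(S_{k\ell}u_ku_\ell^\top-S_{\ell k}u_\ell u_k^\top\right)=0.
\end{equation}
Taken over all cliques, this is a linear system in the entries of $S$ on the links between cliques. Its coefficients are integer polynomials in $U$. We exhibit one $U$ for which it has only the zero solution. The same then holds for every generic $U$.

Any $j$ vertices of $G_0$ span at most $\min\{j(j-1)/2,\,(2\Delta-1)j/2\}\leq\Delta(j-1)$ edges. By the theorem of Nash-Williams~\cite{nw}, the edges of $G_0$ split into $\Delta$ forests. Index the forests by the pairs $1\leq\alpha<\beta\leq P$. For each link in forest $(\alpha,\beta)$, name its endpoints $k$ and $\ell$, and let $u_k$ and $u_\ell$ be the $\alpha$-th and $\beta$-th coordinate vectors. This is consistent because each node has exactly one link outside its clique.

Entry $(\alpha,\beta)$ of~\eqref{eq:flow} now says that the numbers $S_{k\ell}$ form a circulation on that forest. Entry $(\beta,\alpha)$ says the same of the numbers $S_{\ell k}$. A circulation on a forest is zero, as required.

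For generic $U$, every $\cA$ that satisfies the linear constraints in~\eqref{eq:feas} is therefore block diagonal with respect to the cliques, and so are its powers. The projector $\PU$ is not, since all entries of $U(U^\top U)^{-1}U^\top$ are nonzero. Hence~\eqref{eq:feas} is infeasible.

\emph{Part (c).} A $2$-connected graph is globally rigid in $\R$, and it has at least $N+1$ links unless it is a cycle. Theorem~\ref{thm:gen} gives the first assertion.

Suppose that $G$ is not $2$-connected, and let $U$ be generic. There is a node $k_0$ such that the other nodes split into nonempty sets $\cJ_1$ and $\cJ_2$ with no links between them. Choose $c\neq0$ with $u_{k_0}^\top c=0$. Let $y$ agree with $Uc$ on $\cJ_1$ and vanish elsewhere. It is nonzero and vanishes at two or more nodes, so $y\notin\cR(U)$. For $S\in\cS(G,U)$, the vector $Sy$ is supported on $k_0$ and satisfies $U^\top Sy=0$. Thus $Sy=0$, and (C1) fails.

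Finally, let $G$ be a cycle and $U$ be generic. Every node has degree two, so every $S\in\cS(G,U)$ is symmetric, as in Section~\ref{sec:ex}. Rescaling the rows of $U$ changes $S$ by a congruence. To find the inertia of $S$, we may thus take $u_k^\top=[1~~t_k]$. The equations $SU=0$ make $S_{k,k+1}(t_{k+1}-t_k)$ independent of $k$, with indices modulo $N$. So $\cS(G,U)$ is spanned by one matrix $S$, whose diagonal entries are:
\begin{equation}
S_{kk}=\frac{1}{t_{k+1}-t_k}+\frac{1}{t_k-t_{k-1}}.
\end{equation}
On the open set where $t_1<t_2<t_3$ and $t_3>t_4>t_5$, we have $S_{22}>0>S_{44}$. Then $S$ has eigenvalues of both signs, and no matrix $S\otimes B$ is Hurwitz on $\cR(\cU)^\perp$. Lemma~\ref{lem:red} completes the proof.

\end{document}
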